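\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Net}{\mathcal N}
\newcommand{\I}{\mathcal I_L}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\softp}{sp}

\title{Provable Length Generalization in Deep Sequence Models\\ via Random Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a sequence model can be trusted beyond its training length. The model and its target are deep networks built from gated linear recurrences, softmax attention with ALiBi or no positional encoding, and analytic activations. We prove that error $\eps$ up to length $L$ implies error $O\big((\eps+e^{-L})^{c(L/T)^\beta}\big)$ at length $T$. The constants depend only on the depth and a norm bound, and not on the width, the vocabulary or the time scales of the memory. A lower bound of the same form shows that $\beta$ grows exponentially with depth. For spectral filtering networks with entire activations, every $\beta>1$ works at every depth, and an exact fit up to length $T^q$ guarantees vanishing error at length $T$ if and only if $q>1/2$. The proof also gives an algorithm that turns any accurate short-context predictor into a long-context one.
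\end{abstract}

\section{Introduction}

Sequence models are usually trained on short inputs, because long ones are expensive, and are then run on much longer ones. Sometimes their accuracy survives and sometimes it collapses. The question is hardest for models with long memory. A unit that changes on a time scale longer than any training sequence is barely tested in training, yet it may dominate the output later.

Marsden, Dogariu, Agarwal, Chen, Suo and Hazan \cite{source} obtained a guarantee that permits long memory. On noiseless, symmetric, time-invariant linear systems, a variant of spectral filtering \cite{hsz} with context $T^{1/3}$ competes with predictors that have context $T$, provided that it is fed the two latest true outputs. Their motivation, however, was deep networks. They trained multi-layer Spectral Transform Units (STUs) \cite{stu} at length $T^q$, with no feedback of outputs, and observed partial generalization to length $T$. Their theory does not cover that setting, nor selective recurrences such as Mamba \cite{mamba}. This leaves the following question: if a deep nonlinear model with arbitrarily long memory has error $\eps$ at length $L$, how large can its error be at length $T$?

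We answer it, with upper and lower bounds, for a class that includes deep state space models, transformers and their hybrids. The method is to delete tokens at random. If each token of a long input is kept with probability $s$, the expected output is a polynomial in $s$. Its values near $s=0$ are determined by short inputs, and its value at $s=1$ is the output on the long input. We show that this polynomial is bounded on a complex domain that does not shrink as the length, width or memory grows. Accuracy can therefore be transferred from small $s$ to $s=1$.

\subsection{Our Contributions}

For a class $\mathcal F$ of functions on sequences, let $\Err_{\mathcal F}(L,T,\eps)$ be the supremum of $|f(u)-\hat f(u)|$ over sequences $u$ of length at most $T$ and over pairs $f,\hat f\in\mathcal F$ that differ by at most $\eps$ on all sequences of length at most $L$. Here $f$ is the target and $\hat f$ is a trained model, however it was found. Throughout, $\eps\in[0,1]$ and
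\[
\Lambda=\min\{L,\log(1/\eps)\},
\]
so that $\Lambda=L$ for an exact fit.

The class $\Net(D,W)$ consists of networks of depth $D$ with weights and activations bounded by $W\ge4$ (Definition~\ref{def:net}). Widths, the alphabet, decay rates and ALiBi slopes are unrestricted. So are the parts of gates and attention scores that depend only on the tokens involved. The context-dependent parts are bounded in terms of $W$.

\begin{theorem}\label{thm:main}
For every $W\ge4$ there is $C_W>1$ such that, for all $D\ge4$ and $T\ge2L$,
\[
\frac14\exp\Big(-3\Lambda\Big(\frac LT\Big)^{2^{D-4}}\Big)
\ \le\ \Err_{\Net(D,W)}(L,T,\eps)\ \le\
20W\exp\Big(-\frac{\Lambda}{200}\Big(\frac L{8T}\Big)^{C_W^D}\Big).
\]
\end{theorem}

Thus extrapolating by a fixed factor costs only a fixed power of $\eps+e^{-L}$. The length up to which a small constant error can be guaranteed is $L\Lambda^{1/\beta}$ with $\beta=e^{\Theta(D)}$, up to constant factors. At every depth there is a $q<1$ for which an exact fit up to length $T^q$ forces vanishing error at length $T$, and the critical exponent is $1-e^{-\Theta(D)}$.

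For the models closest to \cite{source} we determine the critical exponent exactly. Let $\mathcal E\subset\Net(D,W)$ be the subclass whose gates and scores depend only on tokens and whose activations come from a fixed finite set $\Sigma$ of entire functions. It includes deep STUs with GELU activations and no normalization layers. Let $\mathcal L$ be the class of selective linear systems of any dimension,
\begin{equation}\label{eq:linear}
x_0=0,\qquad x_t=A(u_t)x_{t-1}+b(u_t),\qquad f(u_{1:t})=\langle c(u_t),x_t\rangle,
\end{equation}
with symmetric $0\preceq A(u)\preceq I$ and $|b(u)|,|c(u)|\le1$. The matrices need not commute, so gated delta rule layers \cite{gdn} are included.

\begin{theorem}\label{thm:half}
There is an absolute constant $c>0$ such that the following hold for $T\ge2L$.

(a) For every $D\ge2$ and $\beta>1$ there is $C=C(\beta,D,W,\Sigma)$ with
\[
c\,e^{-5\Lambda L/T}\le\Err_{\mathcal E}(L,T,\eps)\le C\exp\Big(-\frac\Lambda{200}\Big(\frac L{8T}\Big)^\beta\Big).
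\]
In particular, for $0<q<1$, $\Err_{\mathcal E}(\lceil T^q\rceil,T,0)\to0$ as $T\to\infty$ if and only if $q>1/2$.

(b) $c\,Te^{-5\Lambda L/T}\le\Err_{\mathcal L}(L,T,\eps T)\le20\,Te^{-\Lambda L/(1600T)}$.
\end{theorem}

The factor $T$ in (b) is the scale of the outputs. After an exact fit, training length of order $\sqrt{T\log T}$ is necessary and sufficient for constant error in $\mathcal L$.

Section~\ref{sec:main} strengthens the upper bound in three ways. It suffices to have small \emph{average} error on random subsequences of the test input (Theorem~\ref{thm:avg}). The trained model may be an arbitrary black box if it is used through Algorithm~\ref{alg} (Theorem~\ref{thm:alg}). For exchangeable data, the risk at length $T$ is controlled by the risks below length $L$, with arbitrary bounded labels (Corollary~\ref{cor:risk}). Section~\ref{sec:limits} shows that Theorem~\ref{thm:main} fails if the class admits ReLU, rotations or unrestricted context-dependent gates.

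\subsection{Related Work}

For linear time-invariant recurrences, the Cayley--Hamilton theorem gives exact extrapolation once the training length exceeds the dimension; see \cite{ck}. Dimension-free guarantees for prediction with fed-back outputs appear in \cite{source} and in later work on preconditioning \cite{mh}. Sharan et al.\ \cite{sharan} and Park and Tu \cite{park} bound the loss from truncating the context of the optimal predictor of a hidden Markov process. These results do not concern deep networks run beyond their training length.

For transformers, Huang et al.\ \cite{huang} prove identification in the limit, and Chen, Ma and Li \cite{chen} formulate its non-asymptotic version. Yang et al.\ \cite{yang} show that no computable training length suffices for exact identification of two-layer C-RASP programs, and that exponential length is needed at fixed precision. Henry, Rizvi-Martel and Hahn \cite{henry} give joint bounds in sample size and length at fixed precision.

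The closest formulation to ours is that of Izzo, Nichani and Lee \cite{izzo}. For one- and two-layer transformers they simulate a long input by one short input, which for two layers is a random subsequence. Rates for bounded-score rotary transformers of any fixed depth are obtained in \cite{rotary}. Where they apply, guarantees for all test lengths are stronger than ours for very large $T$. No such guarantee is possible for our class, by Theorem~\ref{thm:main}. Simulation is also impossible: the single unit $1-e^{-t/T}$ takes a value at $t=T$ that it does not approach for $t\le L\ll T$. To our knowledge, Theorem~\ref{thm:main} is the first quantitative length generalization bound for deep nonlinear recurrent networks that is uniform in their width and memory.

Several of our tools have a history. Extrapolation in a sampling rate goes back to Good and Toulmin \cite{gt}, and a logarithmic extrapolation range for unseen species was established in \cite{osw}. Complex analysis of erasure and deletion channels is central to population recovery \cite{ms,psw} and trace reconstruction \cite{dos,np}. The square root in Theorem~\ref{thm:half} is related to the one in approximate inclusion--exclusion \cite{ln} and in zero multiplicity bounds for polynomials \cite{bek}. Decision trees charged for only one kind of answer occur in quantum query complexity \cite{lin}. Lemma~\ref{lem:interp} is an instance of Calder\'on--Stein interpolation \cite{calderon,stein}. Our main technical contribution is Theorem~\ref{thm:regular}, which makes these analytic methods apply to deep networks.

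\section{Background and Setting}

Tokens come from an arbitrary nonempty set $\mathcal U$. We write $|v|$ for the Euclidean norm of a vector, and $|\xi|$ for the number of ones in a binary mask $\xi$.

\subsection{Length Generalization and Subsampled Contexts}

A \emph{sequence with $T$ blocks} is a sequence $u$ together with $T$ disjoint sets of positions, none of which contains the last position. For $\xi\in\{0,1\}^T$, the sequence $u^\xi$ is obtained by deleting every block $i$ with $\xi_i=0$ and closing up the gaps. Positions outside the blocks are always kept. We write $u^{[m]}$ for $u^\xi$ with $\xi$ uniformly random subject to $|\xi|=m$, independently of everything else. The training lengths we use are
\[
\I=\{m\in\mathbb Z: L/10\le m<L\}.
\]

Blocks may be tokens, sentences or in-context examples. Suppose that $u=X_1\cdots X_TQ$ is random, and that its law is invariant under permutations of the blocks $X_i$. Then $u^{[m]}$ has the law of $X_1\cdots X_mQ$, an ordinary short sample from the same source. This covers in-context learning with exchangeable examples. It also covers hidden Markov sources started at a recurrent state, with length counted in excursions from that state.

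\subsection{Deep Sequence Models}

A \emph{feature} is a function $h$ from nonempty finite sequences to some $\R^n$. For a given input we write $h_t=h(u_{1:t})$.

\begin{definition}\label{def:net}
$\Net(0,W)$ consists of the embeddings $h_t=e(u_t)$ with $|e|\le W$. The class $\Net(d+1,W)$ consists of $\Net(d,W)$ and of the features that are bounded by $W$ on all inputs and arise from members of $\Net(d,W)$ by one of the following operations.
\begin{enumerate}
\item \emph{Linear map:} a finite sum $\sum_iV_ih^i$ with $\sum_i\|V_i\|_{\rm op}\le W$.
\item \emph{Product:} $\Phi(h,h')$, where $\Phi$ is bilinear and $|\Phi(v,v')|\le|v||v'|$.
\item \emph{Activation:} $\sigma(h)$, applied coordinatewise. The coordinates of $h$ take values in a closed interval $J\subseteq[-W,W]$. The function $\sigma$ is real on $J$, and is holomorphic and bounded by $W$ on the complex $1/W$-neighborhood of $J$.
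\item \emph{Shift:} $(Zh)_t=h_{t-1}$, with $(Zh)_1=0$.
\item \emph{Gated recurrence:} $x_0=0$ and
\[
x_t=\big(1-a(u_t)g_t\big)x_{t-1}+a(u_t)g_t\,h_t,
\]
where $a:\mathcal U\to[0,1]$ is arbitrary and $g$ is a scalar feature with values in $[1/W,1]$.
\item \emph{Attention:} $\sum_{r\le t}p_{tr}h^{\rm v}_r$, with probabilities $p_{tr}\propto\exp\big(b_{tr}+\langle h^{\rm q}_t,h^{\rm k}_r\rangle\big)$. The bias is either $b_{tr}=b(u_t,u_r)$ for an arbitrary real function $b$, or the ALiBi bias \cite{alibi} $b_{tr}=-\omega(t-r)$ for an arbitrary $\omega>0$.
\end{enumerate}
In the subclass $\mathcal E$, all activations belong to $\Sigma$, all recurrences have $g\equiv1$, and all attention heads have $h^{\rm q}\equiv0$.
\end{definition}

Residual connections, MLPs, short convolutions and RMS normalization with a positive stabilizer are compositions of these operations. GELU, SiLU, softplus and tanh are permitted activations. Every finite network made of these pieces, with bounded embeddings, belongs to some $\Net(D,W)$. What matters is that $W$ does not grow with the memory. Appendix~\ref{app:examples} verifies this for Mamba gates and for spectral filters.

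\section{Learning with a Short Context: Deep Networks}\label{sec:main}

In this section $D\ge1$, $2\le L\le T$, $\beta=C_W^D$ and $\tau=(L/(8T))^\beta$. The test input $u$ is a random sequence with $T$ blocks. The predictor $\hat f$ may also be random. The training condition is
\begin{equation}\label{eq:train}
\E\,\big|\hat f(u^{[m]})-f(u^{[m]})\big|\le\eps\qquad\text{for all }m\in\I .
\end{equation}

\begin{theorem}\label{thm:avg}
If $f,\hat f\in\Net(D,W)$ satisfy \eqref{eq:train}, then $\E|\hat f(u)-f(u)|\le20We^{-\Lambda\tau/200}$.
\end{theorem}

A trained model might lie outside the class, or might not accept long inputs at all. Algorithm~\ref{alg} calls it only on inputs with fewer than $L$ blocks, and combines the answers with weights that depend only on $K$ and $\tau$. Put
\[
\psi(\zeta)=\frac{4\zeta}{(1+\zeta)^2}.
\]

\begin{algorithm}[ht]
\caption{Prediction by Deletion and Extrapolation}\label{alg}
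\begin{algorithmic}[1]
\STATE \textbf{Input:} a sequence $u$ with $T$ blocks, a predictor $\hat f$, integers $L\le T$ and $K\ge1$, and $\beta\ge1$.
\STATE Set $\tau=(L/(8T))^\beta$, $z_j=\tau(K+j)/(2K)$ for $1\le j\le K$, and $B(z)=\prod_{j=1}^K\frac{z-z_j}{z+z_j}$.
\FOR{$j=1,\dots,K$}
\STATE Set $s_j=\psi(z_j^{1/\beta})$ and $\gamma_j=2B(1)/\big((1-z_j^2)B'(z_j)\big)$.
\STATE Draw $\lceil e^{8K}\rceil$ independent masks $\xi$ with i.i.d.\ Bernoulli$(s_j)$ coordinates.
\STATE For each mask, record $\hat f(u^\xi)$ if $|\xi|\in\I$, and $0$ otherwise. Let $Y_j$ be the average.
\ENDFOR
\STATE Predict $\hat y=\sum_j\gamma_jY_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $f\in\Net(D,W)$, and let $\hat f$ be any function bounded by $W$ that satisfies \eqref{eq:train}. For $1\le K\le\Lambda/200$, Algorithm~\ref{alg} satisfies $\E|\hat y-f(u)|\le10We^{-K\tau}$.
\end{theorem}

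For a $1$-Lipschitz loss, this bounds the excess loss per prediction against the full-context model $f$. When $\Lambda$ is large enough, error $\delta\le1$ takes $(W/\delta)^{O(1/\tau)}$ calls, a number that depends on the lengths only through $T/L$. Unlike in \cite{source}, the short contexts are drawn from the whole history.

The next statement needs no target network.

\begin{corollary}\label{cor:risk}
Let $X_1\cdots X_TQ$ be a random input with a label $Y$, $|Y|\le W$, and suppose that their joint law is invariant under permutations of the blocks $X_i$. For $f\in\Net(D,W)$ put $\mathcal R(m)=\E|f(X_1\cdots X_mQ)-Y|^2$. If some $\mathcal R_*\in[0,4W^2]$ satisfies $|\mathcal R(m)-\mathcal R_*|\le\eps$ for all $m\in\I$, then
\[
|\mathcal R(T)-\mathcal R_*|\le65W^2e^{-\Lambda\tau/200}.
\]
\end{corollary}

With $N$ noisy examples, $\log N$ takes the place of $\log(1/\eps)$.

\begin{corollary}\label{cor:sample}
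(a) Let $f$ belong to a finite class $\mathcal F\subset\Net(D,W)$ of scalar networks. Draw $N\ge(2W)^8(L^2\log|\mathcal F|)^2$ independent examples $u^{[m]}$, with $m$ uniform in $\I$, and with labels in $[-W,W]$ of conditional mean $f(u^{[m]})$. On a fresh input $u$, the least squares fit $\hat f\in\mathcal F$ satisfies
\[
\E|\hat f(u)-f(u)|\le20W\exp\big(-\tau\min\{L,\log N\}/1600\big).
\]
(b) Let $D\ge4$, $T\ge2L$ and $N\ge1$. There are two targets in $\Net(D,W)$ such that every learner given $N$ examples of length at most $L$, with independent $\pm1$ labels of the correct mean, has expected error at least
\[
\tfrac18\exp\big(-3(L/T)^{2^{D-4}}\min\{L,\log(6N)\}\big)
\]
at length $T$ for one of them.
\end{corollary}

\subsection{High Level Proof Overview}

Fix a long input and view the network as a function $h(\xi)=f(u^\xi)$ of the mask. Let $E_sh$ be its mean when blocks are kept with probability $s$. Appendix~\ref{app:general} shows that $E_1h$ can be recovered from values at $s\approx L/T$, provided that $E_sh$ is bounded on a certain domain with a corner of angle $\pi/\beta$ at $s=0$.

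The main task is to prove this boundedness (Appendix~\ref{app:deep}). A shift, a token-gated recurrence and an attention head with no query--key term all respond to deletion in the same way. Each scans a random list of positions and reads the first one that is present. Such a scan may see many zeros of $\xi$, but it sees at most a single one. We therefore measure functions by decision trees that are charged only for ones. The resulting norm is submultiplicative, controls $E_sh$ for complex $s$, and does not see time scales.

Activations, selective gates and softmax expand into series of products and scans. These series converge geometrically in the supremum norm, but may diverge geometrically in the tree norm. Interpolating between the two norms restores convergence, and shrinks the angle by a constant factor. Doing this at each level of the network gives $\beta=C_W^D$.

\section{Limits of Length Generalization}\label{sec:limits}

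The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:half} use a single layer of time-invariant recurrences, followed by an MLP in the case of Theorem~\ref{thm:main}. They hold even for a one-letter alphabet. Mild enlargements of the class destroy the upper bound altogether.

\begin{proposition}\label{prop:fail}
Enlarge Definition~\ref{def:net} in any one of the following ways: (i) allow ReLU; (ii) allow rotations $x_t=\mathrm{Rot}_\omega x_{t-1}$ of a unit vector $x_0\in\R^2$; (iii) allow rotary attention with freely chosen frequencies; (iv) allow the context-dependent gate $g$ to take all values in $[0,1]$. Then for every $L$ there is a finite alphabet over which $\Err(L,3L,0)\ge1/12$, with $W=4$ and $D=5$.
\end{proposition}

The proofs are in Appendix~\ref{app:lower}. The experiments of \cite{source} use ReLU, so Theorem~\ref{thm:half} concerns their architecture after a change of activation. Our threshold $1/2$ is consistent with their exponent $1/3$, which relies on access to the true past outputs.

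\section{Discussion}

Deep analytic networks with real decay rates length generalize under any training procedure that reaches small enough error. The guaranteed range is a power of $\min\{L,\log(1/\eps)\}$ times the training length. Extrapolation from $T^q$ to $T$ therefore requires superpolynomially small training error in the worst case, and our lower bounds show that no method avoids this.

We have not closed the gap between $2^{D-4}$ and $C_W^D$. Our constant $C_W$ is large, so Theorem~\ref{thm:main} describes a scaling law and is not a numerical certificate for current models. We also do not address whether gradient descent attains small training error. The exact exponent for context-dependent gates and scores, and the gain from bounded width, remain open.

\begin{thebibliography}{99}\small
\bibitem{stu} N. Agarwal, D. Suo, X. Chen, E. Hazan. Spectral state space models. arXiv:2312.06837, 2023.
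\bibitem{bek} P. Borwein, T. Erd\'elyi, G. K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.} 79, 1999.
\bibitem{calderon} A. P. Calder\'on. Intermediate spaces and interpolation, the complex method. \emph{Studia Math.} 24, 1964.
\bibitem{chen} T. Chen, T. Ma, Z. Li. Non-asymptotic length generalization. ICML, 2025.
\bibitem{ck} E. Cohen-Karlik, A. Ben David, N. Cohen, A. Globerson. On the implicit bias of gradient descent for temporal extrapolation. arXiv:2202.04302, 2022.
\bibitem{dos} A. De, R. O'Donnell, R. Servedio. Optimal mean-based algorithms for trace reconstruction. STOC, 2017.
\bibitem{gt} I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 1956.
\bibitem{mamba} A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
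\bibitem{hsz} E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.
\bibitem{henry} M. Henry, M. Rizvi-Martel, M. Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.
\bibitem{huang} X. Huang et al. A formal framework for understanding length generalization in transformers. ICLR, 2025.
\bibitem{izzo} Z. Izzo, E. Nichani, J. D. Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015, 2025.
\bibitem{lin} C. Y.-Y. Lin, H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester. \emph{Theory of Computing} 12, 2016.
\bibitem{ln} N. Linial, N. Nisan. Approximate inclusion-exclusion. \emph{Combinatorica} 10, 1990.
\bibitem{source} A. Marsden, E. Dogariu, N. Agarwal, X. Chen, D. Suo, E. Hazan. Provable length generalization in sequence prediction via spectral filtering. arXiv:2411.01035, 2024.
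\bibitem{mh} A. Marsden, E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.
\bibitem{ms} A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
\bibitem{np} F. Nazarov, Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. STOC, 2017.
\bibitem{osw} A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. \emph{PNAS} 113, 2016.
\bibitem{park} S. Park, S. Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.
\bibitem{psw} Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
\bibitem{alibi} O. Press, N. A. Smith, M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. ICLR, 2022.
\bibitem{richter} H. Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der DGVM} 3, 1957.
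\bibitem{rudin} W. Rudin. \emph{Real and Complex Analysis}, third edition. McGraw-Hill, 1987.
\bibitem{stein} E. M. Stein. Interpolation of linear operators. \emph{Trans. Amer. Math. Soc.} 83, 1956.
\bibitem{rotary} Testing rates for rotary transformers. arXiv:2612.44736.
\bibitem{atap} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{yang} A. Yang, P. Bergstr\"a{\ss}er, G. Zetzsche, D. Chiang, A. W. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.
\bibitem{gdn} S. Yang, J. Kautz, A. Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. ICLR, 2025.
\end{thebibliography}

\appendix

\section{General Length Generalization}\label{app:general}

For $h:\{0,1\}^T\to\C^n$, let $\|h\|_\infty=\max_\xi|h(\xi)|$, and let $\mathrm{av}_m h$ be the average of $h$ over masks with $|\xi|=m$. For $s\in\C$ put
\[
E_sh=\sum_\xi s^{|\xi|}(1-s)^{T-|\xi|}h(\xi)=\sum_{m=0}^T\binom Tm s^m(1-s)^{T-m}\,\mathrm{av}_m h .
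\]
Thus $E_1h=h(\one)$, where $\one$ is the mask that deletes nothing. Since $1-\psi(\zeta)=(1-\zeta)^2/(1+\zeta)^2$, every $\zeta\ne0$ with $\re\zeta\ge0$ satisfies
\begin{equation}\label{eq:stolz}
|1-\psi(\zeta)|+|\psi(\zeta)|\cos(\arg\zeta)=1 .
\end{equation}
In particular $|1-\psi(\zeta)|\le1$. Also $\psi(\zeta)\in(0,1]$ for $\zeta>0$, and $\psi(1)=1$.

\begin{definition}
Let $\beta\ge1$. The function $h$ is \emph{$(\beta,M)$-regular} if $\|h\|_\infty\le M$ and $|E_{\psi(\zeta)}h|\le M$ whenever $|\arg\zeta|\le\pi/(2\beta)$.
\end{definition}

All our upper bounds are applications of the following theorem.

\begin{theorem}\label{thm:general}
Let $1\le L\le T$ and $\tau=(L/(8T))^\beta$, and let $h$ be a random $(\beta,M)$-regular function.

(a) If $\E|\mathrm{av}_mh|\le\eps M$ for all $m\in\I$, then $\E|h(\one)|\le5Me^{-\Lambda\tau/200}$.

(b) Let $\hat h$ be a random function with $\|\hat h\|_\infty\le M$ and $\E|\mathrm{av}_m(\hat h-h)|\le\eps M$ for all $m\in\I$. If $1\le K\le\Lambda/200$, then Algorithm~\ref{alg}, run with $\hat h(\xi)$ in place of $\hat f(u^\xi)$, satisfies $\E|\hat y-h(\one)|\le5Me^{-K\tau}$.
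\end{theorem}

The proof uses interpolation with a Blaschke product.

\begin{lemma}\label{lem:weights}
With the notation of Algorithm~\ref{alg}, every $(\beta,M)$-regular $h$ satisfies
\[
\Big|h(\one)-\sum_{j=1}^K\gamma_jE_{s_j}h\Big|\le Me^{-K\tau}.
\]
Moreover, $\sum_j|\gamma_j|\le(8e)^K$.
\end{lemma}

\begin{proof}
The function $G(z)=E_{\psi(z^{1/\beta})}h$ is holomorphic for $\re z>0$. It is continuous and bounded by $M$ for $\re z\ge0$. We have $G(1)=h(\one)$ and $G(z_j)=E_{s_j}h$. Integrate $G(z)/(B(z)(1-z^2))$ over the boundary of a large right half-disc. The contribution of the arc tends to zero, and the residue theorem gives
\[
G(1)-\sum_j\gamma_jG(z_j)=\frac{B(1)}\pi\int_{\R}\frac{G(iy)}{B(iy)}\,\frac{dy}{1+y^2}.
\]
Now $|B(iy)|=1$, and $|B(1)|\le e^{-2\sum_jz_j}\le e^{-K\tau}$ because $z_j\ge\tau/2$. This proves the first claim.

The nodes are at most $\tau\le1/8$ and have spacing $\tau/(2K)$. Hence
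\[
\sum_j\frac1{|B'(z_j)|}=\sum_j\frac{\prod_i(z_j+z_i)}{\prod_{i\ne j}|z_j-z_i|}
\le\sum_j\frac{2\tau(4K)^{K-1}}{(j-1)!\,(K-j)!}=\frac\tau4\,\frac{(8K)^K}{K!}\le\frac\tau4(8e)^K .
\]
The second claim follows because $2|B(1)|/(1-z_j^2)\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have $L/(16T)\le z_j^{1/\beta}\le L/(8T)$. So $X\sim\mathrm{Bin}(T,s_j)$ has mean $\mu\in[16L/81,\,L/2]$. The Chernoff bounds give
\begin{equation}\label{eq:tail}
\Pr(X\notin\I)\le e^{-(\mu-L/10)^2/(2\mu)}+e^\mu2^{-L}\le2e^{-L/50}.
\end{equation}
For $1\le K\le\Lambda/200$ we have $\eps+2e^{-L/50}\le3e^{-4K}$ and $(8e)^Ke^{-4K}\le e^{-K\tau}$.

For (a), \eqref{eq:tail} gives $\E|E_{s_j}h|\le3Me^{-4K}$. Lemma~\ref{lem:weights} then gives $\E|h(\one)|\le4Me^{-K\tau}$, which also holds trivially for $K=0$. Take $K=\lfloor\Lambda/200\rfloor$ and use $4e^{\tau}\le5$.

For (b), condition on $h$ and $\hat h$. The root mean square deviation of $Y_j$ from its mean is at most $Me^{-4K}$. By \eqref{eq:tail}, the distance from that mean to $E_{s_j}h$ has expectation at most $3Me^{-4K}$. Thus $\E|Y_j-E_{s_j}h|\le4Me^{-4K}$, and Lemma~\ref{lem:weights} finishes the proof.
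\end{proof}

\section{Length Generalization for Deep Networks}\label{app:deep}

Fix $T$. By a norm we mean a norm on the functions $\{0,1\}^T\to\C^n$, one for each $n$. Let each of $\chi_1,\dots,\chi_p$ be a coordinate of $\xi$ or the constant $1$. The associated \emph{scan} of functions $h_1,\dots,h_p$ is the function $\xi\mapsto h_j(\xi)$, where $j$ is the first index with $\chi_j(\xi)=1$. Its value is $0$ if there is no such index.

\begin{definition}
Let $\kappa>1$ and $0<\vartheta<\pi/2$. A norm is \emph{$(\kappa,\vartheta)$-admissible} if:
\begin{enumerate}
\item[(N1)] $\|h\|_\infty\le\|h\|$, with equality for constant functions;
\item[(N2)] $\|\Phi(h,h')\|\le\|h\|\,\|h'\|$ for every complex bilinear map $\Phi$ of norm at most one;
\item[(N3)] every scan of $h_1,\dots,h_p$ has norm at most $\kappa\max_j\|h_j\|$;
\item[(N4)] $|E_{\psi(\zeta)}h|\le\|h\|$ whenever $|\arg\zeta|\le\vartheta$.
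\end{enumerate}
\end{definition}

Property (N2) applies to scalar multiplication, the coordinatewise product $\odot$, and the bilinear form $\sum_iv_iv_i'$. Taking $h'=1$ gives $\|Vh\|\le\|V\|_{\rm op}\|h\|$ for matrices $V$.

\begin{theorem}\label{thm:regular}
For every $W\ge4$ there is $C_W>1$ with the following property. For all $D,T\ge1$ and $\beta=C_W^D$, there is a $(2,\pi/(2\beta))$-admissible norm in which $\xi\mapsto f(u^\xi)$ has norm at most $2W$, for every $f\in\Net(D,W)$ and every $u$ with $T$ blocks. In particular, this function is $(\beta,2W)$-regular.
\end{theorem}

We first deduce the upper bounds, and then prove Theorem~\ref{thm:regular}.

\begin{proof}[Proofs of Theorems~\ref{thm:avg} and~\ref{thm:alg}]
Apply Theorem~\ref{thm:general}(a) to $\hat f(u^\xi)-f(u^\xi)$ with $M=4W$. Apply Theorem~\ref{thm:general}(b) to $h(\xi)=f(u^\xi)$ and $\hat h(\xi)=\hat f(u^\xi)$ with $M=2W$.
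\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Inputs of length at most $L$ have error at most $\eps\le e^{-\Lambda}$. For an input of length $T'\in(L,T]$, make each token but the last a block. There are $T'-1\ge L$ blocks, and $u^{[m]}$ has length at most $L$ for $m\in\I$. Apply Theorem~\ref{thm:general}(a) with $M=4W$, and use $T'-1\le T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
For each input and label, (N2) shows that $\xi\mapsto|f(u^\xi)-Y|^2-\mathcal R_*$ has norm at most $13W^2$. Its expectation $h$ over the data is therefore $(\beta,13W^2)$-regular. By exchangeability, $\mathrm{av}_mh=\mathcal R(m)-\mathcal R_*$. Apply Theorem~\ref{thm:general}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}(a)]
Squared losses lie in $[0,4W^2]$. By Hoeffding's maximal inequality, the expected excess risk of $\hat f$ is at most $4W^2\sqrt{\log|\mathcal F|/(2N)}$. This excess is the average over $m\in\I$ of $\E|\hat f(u^{[m]})-f(u^{[m]})|^2$. Hence the left side of \eqref{eq:train} is at most $2W(L^2\log|\mathcal F|/N)^{1/4}\le N^{-1/8}$ for each $m$. Apply Theorem~\ref{thm:avg}.
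\end{proof}

\subsection{Tree Norms and Interpolation}

\begin{lemma}\label{lem:tree}
For every $\kappa>1$ there is a $(\kappa,\arccos(1/\kappa))$-admissible norm.
\end{lemma}

\begin{proof}
Call $h$ an \emph{atom} if it is computed by a decision tree that queries coordinates of $\xi$, in which every leaf reached after $k$ answers equal to $1$ carries a vector of length at most $\kappa^{-k}$. Removing repeated queries along a path can only decrease $k$, so we may assume there are none. The atoms form a compact spanning set that is closed under multiplication by complex scalars of modulus at most one. Their convex hull is therefore the unit ball of a norm. Property (N1) is immediate.

It suffices to check the other properties on atoms. For (N3), this is because a scan is linear in the tuple $(h_1,\dots,h_p)$, and a product of convex hulls is the convex hull of the product.

For (N2), run the two trees in succession and apply $\Phi$ to the two leaf values. For (N3), query $\chi_1,\chi_2,\dots$ until one equals $1$, run the corresponding tree, and divide its leaf value by $\kappa$. In both cases the result is an atom.

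For (N4), let $s=\psi(\zeta)$ with $\cos(\arg\zeta)\ge1/\kappa$. We show $|E_sh|\le1$ by induction on the depth of the tree, the case of a leaf being clear. If the root queries $\xi_i$, then $h=(1-\xi_i)h^0+\xi_ih^1/\kappa$, where $h^0,h^1$ are atoms that do not depend on $\xi_i$. By \eqref{eq:stolz},
\[
|E_sh|=\big|(1-s)E_sh^0+sE_sh^1/\kappa\big|\le|1-s|+|s|/\kappa\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:interp}
If $\|\cdot\|$ is $(\kappa,\vartheta)$-admissible and $0<\lambda<1$, then there is a $(\kappa,\lambda\vartheta)$-admissible norm $\|\cdot\|'$ with
\[
\|h\|'\le\|h\|_\infty^{1-\lambda}\|h\|^\lambda\le\|h\| .
\]
\end{lemma}

\begin{proof}
Consider families $H(z)$ of functions on $\{0,1\}^T$ that are bounded and continuous on the strip $0\le\re z\le1$ and holomorphic inside it. Define
\[
\|h\|'=\inf_{H(\lambda)=h}\ \max\Big\{\sup_{y\in\R}\|H(iy)\|_\infty,\ \sup_{y\in\R}\|H(1+iy)\|\Big\}.
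\]
This is a seminorm. The maximum principle for bounded functions on a strip gives $\|h\|'\ge\|h\|_\infty$, so it is a norm. For $h\neq0$, the choice $H(z)=(\|h\|_\infty/\|h\|)^{z-\lambda}h$ gives the displayed inequality. These two facts prove (N1).

The supremum norm satisfies (N2) and (N3). Applying $\Phi$, or a scan, to nearly optimal families at each $z$ therefore proves (N2) and (N3) for $\|\cdot\|'$.

For (N4), let $\zeta=re^{i\theta}$ with $|\theta|\le\lambda\vartheta$, and put $\zeta(z)=re^{i\theta z/\lambda}$. Then $\zeta(\lambda)=\zeta$ and $|\arg\zeta(z)|\le\vartheta$ on the strip, so $|\psi(\zeta(z))|\le2$. For any family with $H(\lambda)=h$, the function $F(z)=E_{\psi(\zeta(z))}H(z)$ is thus bounded and holomorphic. On the line $\re z=0$ we have $\zeta(z)>0$. There $F(z)$ is an expectation, and $|F(z)|\le\|H(z)\|_\infty$. On the line $\re z=1$, property (N4) gives $|F(z)|\le\|H(z)\|$. Apply the maximum principle at $z=\lambda$ and take the infimum over $H$.
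\end{proof}

\subsection{Memory Layers Are Random Scans}

Fix a sequence $u$ with $T$ blocks. For a feature $h$ and a position $t$ of $u$, let $h_t(\xi)$ be the value of $h$ on the undeleted tokens of $u_{1:t-1}$ followed by $u_t$. At the last position this is $h(u^\xi)$. For an admissible norm, put $[h]=\max_t\|h_t\|$.

Given $t$, call $r\le t$ \emph{present} if $r=t$ or $r$ is undeleted. The indicator of this event is a coordinate of $\xi$ or the constant $1$. On the shortened input that defines $h_t(\xi)$, the value of $h$ at a present position $r$ is exactly $h_r(\xi)$. Let $S_a$ denote the recurrence with $g\equiv1$, viewed as a linear operator on features.

\begin{lemma}\label{lem:scan}
In a $(\kappa,\vartheta)$-admissible norm, $[Zh]\le\kappa[h]$ and $[S_ah]\le\kappa[h]$. Further, let $p^0_{tr}(\xi)$ be the attention probabilities on the shortened input that come from the bias alone, with $p^0_{tr}(\xi)=0$ if $r$ is not present. Then, for any functions $v_1,\dots,v_t$ of $\xi$,
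\[
\Big\|\sum_{r\le t}p^0_{tr}v_r\Big\|\le\kappa\max_r\|v_r\| .
\]
\end{lemma}

\begin{proof}
In each case we give a random list of positions, with a law independent of $\xi$, such that the weight of $r$ equals the probability that $r$ is the first present position in the list. The operation is then an average of scans, and (N3) applies.

For the shift, use the list $t-1,t-2,\dots,1$.

For $S_a$, mark each $r\le t$ independently with probability $a(u_r)$, and list the marked positions in decreasing order. A present position $r$ comes first with probability $a(u_r)\prod_{r'}(1-a(u_{r'}))$, where $r'$ ranges over the present positions in $(r,t]$. This is its weight in the recurrence.

For a token bias, give each position an independent exponential variable of rate $e^{b(u_t,u_r)}$, and sort these in increasing order. A present position comes first with probability proportional to its rate.

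For ALiBi, let $\alpha=e^{-\omega}$. Give the positions independent integer variables $N_r\ge0$ with $\Pr(N_r\ge k)=\alpha^k$. Sort these in increasing order, breaking ties in favor of later positions. Suppose that $n$ positions are present and that $j$ of them come after the present position $r$. Then $r$ comes first with probability $\sum_{k\ge0}(1-\alpha)\alpha^{kn+j}$. This is proportional to $\alpha^j$, and $j$ is the distance from $r$ to $t$ in the shortened input.
\end{proof}

\subsection{One Level of the Network}

\begin{lemma}\label{lem:layer}
There are $C>1$ and $\rho\in(0,1)$, depending only on $W$, with the following property. Let $x$ be obtained by one operation of Definition~\ref{def:net} from features with $[\,\cdot\,]\le2W$ in a $(2,\vartheta)$-admissible norm. Then each $x_t$ can be written as
\begin{equation}\label{eq:series}
x_t=\sum_{k\ge0}y_k,\qquad\|y_k\|_\infty\le C\rho^k,\qquad\|y_k\|\le C^{k+1}.
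\end{equation}
\end{lemma}

\begin{proof}
All constants below depend only on $W$. Recall that the inputs and the output are bounded by $W$.

\emph{Linear maps, products and shifts.} One term suffices, by (N2) and Lemma~\ref{lem:scan}. Here we use that complexifying a real bilinear map at most doubles its norm.

\emph{Activations.} Extend $J$ by $1/(2W)$ at both ends, and let $\ell$ be the increasing affine map of the extended interval onto $[-1,1]$. Its slope lies in $[2/(3W),2W]$. Let $P_k$ be the $k$th Chebyshev polynomial composed with $\ell$. A function that is holomorphic and bounded by $W$ inside the ellipse with foci $\pm1$ and semiaxis sum $1/\rho_0$ has Chebyshev coefficients of modulus at most $2W\rho_0^k$ \cite[Theorem 8.1]{atap}. Hence $\sigma=\sum_kc_kP_k$ on $J$, with $|c_k|\le2W\rho_0^k$ for a constant $\rho_0<1$. With the constant vector $v=h_t(\one)$, write
\[
\sigma(h_t)=\sigma(v)+\sum_{k\ge1}c_k\big(P_k(h_t)-P_k(v)\big).
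\]
The first term has length at most $W$. Since $|P_k'|\le2Wk^2$ on $J$, we have $\|P_k(h_t)-P_k(v)\|_\infty\le4W^2k^2$. Taylor's formula gives
\[
P_k(h_t)-P_k(v)=\sum_{j=1}^k\mathrm{diag}\big(P_k^{(j)}(v)/j!\big)\,(h_t-v)^{\odot j}.
\]
Within distance $1$ of $J$ we have $|P_k|\le C_1^k$. By Cauchy's estimate, the diagonal entries are at most $C_1^k$ in modulus. Since $\|h_t-v\|\le3W$, property (N2) bounds the norm of the sum by $k(3WC_1)^k$. This gives \eqref{eq:series} for any fixed $\rho\in(\rho_0,1)$.

\emph{Gated recurrences.} Rewrite the recurrence as
\[
x_t=(1-a(u_t))x_{t-1}+a(u_t)\big(g_th_t+(1-g_t)x_{t-1}\big).
\]
As an identity of features, this says $x=S_a(gh)+Ux$, where $Uv=S_a\big((1-g)Zv\big)$. Neither $S_a$ nor $Z$ increases the supremum of a feature over all inputs, and $0\le1-g\le1-1/W$. Therefore
\[
x=\sum_{k\ge0}U^kS_a(gh),
\]
and the $k$th term is bounded by $W(1-1/W)^k$ on all inputs. By Lemma~\ref{lem:scan} and (N2), $[S_a(gh)]\le8W^2$ and $[Uv]\le4(1+2W)[v]$. This gives \eqref{eq:series}.

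\emph{Attention.} Put $w_r=\exp\langle h_t^{\rm q},h_r^{\rm k}\rangle$. Then $e^{-W^2}\le w_r\le e^{W^2}$, and the exponential series gives $\|w_r\|\le e^{4W^2}$. The output is $X/Y$, where
\[
X=\sum_rp^0_{tr}w_rh_r^{\rm v},\qquad Y=\sum_rp^0_{tr}w_r .
\]
By Lemma~\ref{lem:scan}, $\|X\|\le4We^{4W^2}$ and $\|Y\|\le2e^{4W^2}$. Also $0\le1-e^{-W^2}Y\le1-e^{-2W^2}$. Hence the series
\[
X/Y=\sum_{k\ge0}e^{-W^2}\big(1-e^{-W^2}Y\big)^kX
\]
satisfies \eqref{eq:series}. Finally, take the largest $C$ and $\rho$ among these cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
With $C$ and $\rho$ from Lemma~\ref{lem:layer}, choose $\lambda_1\in(0,1)$ so that $\rho_1=\rho^{1-\lambda_1}C^{\lambda_1}<1$. Put $C'=C/(1-\rho_1)$, and choose $\lambda_2\in(0,1)$ so that $W^{1-\lambda_2}(C')^{\lambda_2}\le2W$.

We show by induction that there is a $(2,(\lambda_1\lambda_2)^d\pi/3)$-admissible norm, independent of $u$, in which $[h]\le2W$ for all $h\in\Net(d,W)$. For $d=0$, each $h_t$ is constant in $\xi$, and Lemma~\ref{lem:tree} applies.

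Given the norm for depth $d$, apply Lemma~\ref{lem:interp} with $\lambda_1$. For a new feature $x$ of depth $d+1$, the terms of \eqref{eq:series} satisfy $\|y_k\|'\le C\rho_1^k$. Thus $\|x_t\|'\le C'$. Apply Lemma~\ref{lem:interp} again, with $\lambda_2$. Since $\|x_t\|_\infty\le W$, we obtain $\|x_t\|''\le2W$. The norms of earlier features have not increased. This completes the induction, and we may take $C_W=3/(2\lambda_1\lambda_2)$.
\end{proof}

\subsection{Mamba Gates and Spectral Filters}\label{app:examples}

Let $\softp(y)=\log(1+e^y)$. In zero-order-hold form, a Mamba channel is $x_t=(1-z(h_t))x_{t-1}+z(h_t)v_t$, where $z(h)=1-e^{-A\softp(b+h)}$, $A>0$ and $b\in\R$. The case $A=1$ is the sigmoid gate. Suppose $|h|,|v|\le W$, and set $a=z(W)$ and $g=z(h)/z(W)$.

On $\R$ we have $0<\softp'\le\softp$. Together with the concavity of $1-e^{-y}$, this gives $e^{-2W}\le g\le1$. For $|\im y|\le1$ we have $\re\softp(y)\ge0$ and $|\softp'(y)|\le\sqrt2\,\softp'(\re y)$, hence $|\softp(y)|\le\sqrt2\,\softp(\re y)$. So within distance $1$ of $[-W,W]$,
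\[
|z(h)|\le\min\{2,\sqrt2\,eA\softp(b+W)\}\le8z(W).
\]
Thus the gate is permitted for a norm bound that is independent of $A$ and $b$.

The spectral filters of \cite{hsz,source} are unit eigenvectors $\phi_i$, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$, of $H_T=\int_0^1\mu_\alpha\mu_\alpha^\top d\alpha$, where $\mu_\alpha=(1-\alpha)(1,\alpha,\dots,\alpha^{T-1})$. Convolution with $\mu_\alpha$ is $S_a$ with $a\equiv1-\alpha$. We have
\[
\phi_i=\nu_i^{-1}\int_0^1\langle\mu_\alpha,\phi_i\rangle\mu_\alpha\,d\alpha,
\]
and the total weight of this mixture is at most $\nu_i^{-1/2}$ by Cauchy--Schwarz. Since $H_T$ is a principal submatrix of $H_{T+1}$, the eigenvalue $\nu_i$ is nondecreasing in $T$. The mixture can be made finite by the fact stated at the start of Appendix~\ref{app:lower}. So, on inputs of length at most $T$, a fixed number of filters costs depth two and a norm bound independent of $T$.

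\section{Length Generalization for Entire Networks and Linear Systems}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:half}]
(a) Use the norm of Lemma~\ref{lem:tree} with $\kappa=1/\cos(\pi/(2\beta))$. We show by induction on depth that $[h]$ is bounded by a constant depending only on $\beta,D,W,\Sigma$. For all operations except activations, this follows from (N2) and Lemma~\ref{lem:scan}.

For an activation, let $v=h_t(\one)$ and let $r>0$ be an upper bound on $\|h_t-v\|$. Expand
\[
\sigma(h_t)=\sigma(v)+\sum_{j\ge1}\mathrm{diag}\big(\sigma^{(j)}(v)/j!\big)(h_t-v)^{\odot j}.
\]
Cauchy's estimate on circles of radius $2r$ gives $\|\sigma(h_t)\|\le W+\max_{|y|\le W+2r}|\sigma(y)|$. Hence $\xi\mapsto f(u^\xi)$ is $(\beta,M)$-regular for every $f\in\mathcal E$, with $M=M(\beta,D,W,\Sigma)$. Conclude as for Theorem~\ref{thm:main}.

(b) Take an input of length at most $T$, and make each token but the last a block. A token with mask bit $\xi_t$ acts on the state by
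\[
x\mapsto\big((1-\xi_t)I+\xi_tA(u_t)\big)x+\xi_tb(u_t).
\]
The output is multilinear in these bits, so $E_s$ replaces each $\xi_t$ by $s$. The matrix $(1-s)I+sA(u_t)$ is normal, with eigenvalues $\alpha+(1-\alpha)(1-s)$ for some $\alpha\in[0,1]$. It is therefore a contraction when $|1-s|\le1$. In that case $|s|\le2$, and the output has modulus at most $2T$. The same bound holds for each mask. By \eqref{eq:stolz}, the difference of two systems is $(1,4T)$-regular. Apply Theorem~\ref{thm:general}(a) as before.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

The mean of a bounded random vector in $\R^T$ lies in the convex hull of its values \cite{richter}. Consequently, a signed integral of uniformly bounded functions of $t\in\{1,\dots,T\}$ equals a finite combination of them with no larger total weight. We use this fact to turn integrals into linear maps. For Theorems~\ref{thm:main} and~\ref{thm:half}, we construct a function of the length alone and compare it with $\hat f=0$.

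\begin{lemma}\label{lem:inner}
Let $\beta\ge1$, $T\ge2L$, $v_t=(t/T)^\beta$ and $\eta=\Lambda v_L$. There is a function $\Theta$, holomorphic near every $v\ne0$ with $\re v\ge0$ and real for $v>0$, such that $|\Theta(v_t)|\le\eps$ for $1\le t\le L$ and $\Theta(1)\ge e^{-3\eta}$. For all such $v$,
\[
|\Theta(v)|\le1,\qquad|\Theta'(v)|\le\frac{2\eta}{|v|^2},\qquad|\Theta''(v)|\le\frac{4\eta^2}{|v|^4}+\frac{4\eta}{|v|^3}.
\]
\end{lemma}

\begin{proof}
If $\Lambda=\log(1/\eps)$, take $\Theta(v)=e^{-\eta/v}$. Otherwise $\Lambda=L$, and we take $\Theta(v)=\prod_{t\le L}(v-v_t)/(v+v_t)$. The $t$th factor has modulus at most one, and its first two derivatives are bounded by $2v_t/|v|^2$ and $4v_t/|v|^3$. The claims follow from $\sum_{t\le L}v_t\le\eta$ and from $(1-y)/(1+y)\ge e^{-3y}$ on $[0,1/2]$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
A recurrence with constant gate and $h\equiv1$ computes $1-e^{-at}$, for any $a>0$. For each $r>0$,
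\[
\frac t{t+r}=\int_0^\infty(1-e^{-at})\,re^{-ar}\,da .
\]
So this function agrees for $t\le T$ with a feature of depth two that has values in $[0,1]$.

Let $\sigma(x)=x^2/(x^2+(1-x)^2)$, which maps $[0,1]$ to itself. With $x=\frac12+y$ we have $\sigma=\frac12+y/(\frac12+2y^2)$. Within distance $1/4$ of $[0,1]$ we have $|y|\le3/4$ and $\re(\frac12+2y^2)\ge3/8$. Thus $|\sigma|\le5/2$ there, and $\sigma$ is a permitted activation. It maps $p/(p+p')$ to $p^2/(p^2+p'^2)$. Put $\beta=2^{D-4}$. Applying $\sigma$ a total of $D-3$ times yields features of depth $D-1$ equal to $v_t^2/(v_t^2+y^2)$ for $t\le T$, for every real $y\ne0$.

The Poisson formula for the bounded holomorphic function $Q(v)=\Theta(v)/(1+v)^2$ gives
\[
v_tQ(v_t)=\frac1\pi\int_\R\frac{v_t^2}{v_t^2+y^2}\,\re Q(iy)\,dy .
\]
The total weight is at most $\frac1\pi\int_\R dy/(1+y^2)=1$. Hence some $f\in\Net(D,W)$ with $|f|\le1$ equals $v_tQ(v_t)$ at each length $t\le T$. It is at most $\eps$ in modulus for $t\le L$. At length $T$ it equals $\Theta(1)/4\ge e^{-3\eta}/4$.
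\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:half}]
Take $\beta=1$ in Lemma~\ref{lem:inner}, and let $G(v)=\Theta(v)v^4/(1+v)^6$. On the right half-plane, $|1+v|\ge\max\{1,|v|\}$. The derivative bounds therefore give
\[
|G(v)|+|G''(v)|\le C(1+\eta)^2|1+v|^{-2}
\]
with an absolute constant $C$. By the Paley--Wiener theorem \cite[Theorem 19.2]{rudin}, a holomorphic function on this half-plane whose $L^2$ norms on vertical lines are at most $M$ is the Laplace transform of a function with $L^2(0,\infty)$ norm at most $M$. Apply this to $G$ and $G''$, and use the uniqueness of Laplace transforms. We get $G(v)=\int_0^\infty e^{-av}p(a)\,da$, where $p$ is real and $\|(1+a^2)p\|_2=O((1+\eta)^2)$.

By Cauchy--Schwarz, $\int(1+a)|p|\,da\le C_0e^{2\eta}$ for an absolute $C_0\ge1$. Also $\int p=G(0+)=0$. Therefore
\[
F(t):=\frac{e^{-2\eta}}{C_0}G(t/T)=\int_0^\infty(1-e^{-at/T})\,d\mu(a),\qquad\int(1+a)\,d|\mu|\le1,
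\]
for a signed measure $\mu$. We have $|F(t)|\le\eps$ for $1\le t\le L$, and $F(T)\ge e^{-5\eta}/(64C_0)$ with $\eta=\Lambda L/T$. Discretizing $\mu$ gives a network of depth two in $\mathcal E$, which proves (a).

For (b), put $\alpha=e^{-a/T}$. Since $T(1-\alpha)\le a$, we can write $TF(t)=\sum_iw_i(1-\alpha_i^t)/(1-\alpha_i)$ for $t\le T$, with $\sum_i|w_i|\le1$. This is the output of \eqref{eq:linear} with $A=\mathrm{diag}(\alpha_i)$, $b_i=\sqrt{|w_i|}$ and $c_i=\mathrm{sign}(w_i)\sqrt{|w_i|}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}(b)]
Use the targets $\pm f$ from the lower bound of Theorem~\ref{thm:main}, with $\eps=(6N)^{-1/2}$. Each label contributes Kullback--Leibler divergence at most $\eps\log\frac{1+\eps}{1-\eps}\le3\eps^2$. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. So the average of the two expected errors at length $T$ is at least half the value of $f$ there.
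\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
(i) The feature $\max\{0,\frac12-2^{-t/L}\}$ vanishes for $t\le L$ and equals $1/4$ at $t=2L$.

(ii) The feature $\frac1{L+1}\sum_{j=0}^L\cos\frac{2\pi jt}{L+1}$ vanishes for $1\le t\le L$ and equals $1$ at $t=L+1$.

(iii) The Fej\'er kernel expresses the tent $\max\{0,1-|d-2L|/L\}$, for integers $0\le d<3L$, as a convex combination of the functions $\cos(\omega(d-2L))$. So the tent is a rotary score at distance $d$, with constant unit query and key. It vanishes for $d\le L$, so this head agrees with uniform attention up to length $L$. On the input $1^{2L}0^L$, with the tokens as values, uniform attention returns $2/3$. The tent sums to $L$, so the rotary head gives the ones total weight at least $3L$ and the zeros total weight $L$. It returns at least $3/4$.

(iv) Take the alphabet $\{1,\dots,L+1\}$. One-hot embeddings, a shift, an inner product and a linear map give a gate $g_t$ that is $0$ if $t>1$ and $u_t=u_{t-1}+1$, and is $1$ otherwise. Let $x_t=(1-g_t)x_{t-1}+g_t\,\mathbb I[u_t=1]$. Then $x_t\,\mathbb I[u_t=L+1]$ is $1$ if the input ends with $1,2,\dots,L+1$, and is $0$ otherwise.
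\end{proof}

\end{document}
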